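# High-Gain Safety Filters for Linear Planar Systems with a Circular Obstacle: Correction and Short Proof of the Single-Saddle Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable linear planar system with a control barrier function safety filter for a circular obstacle. The origin is safe, the filter is feasible, and its only undesirable equilibrium is a saddle. The main theorem of Chen, Mestres, Dall'Anese and Cortés asserts that, for large filter gain, every trajectory off the stable manifold of the saddle tends to the origin. We show that this is false as stated, for both fully actuated and under-actuated systems. We then give a short proof in every case in which it is true. For large gain, the conclusion holds if and only if the unfiltered trajectory through the saddle, followed backward in time, never returns to the obstacle. Otherwise the filtered system has a limit cycle. The condition is automatic when the nominal closed-loop eigenvalues are real.

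## I. Introduction

A safety filter corrects a nominal controller just enough to keep the state in a safe set. The correction can destroy convergence to the origin, most visibly by creating new equilibria. It is natural to expect that a single new equilibrium of saddle type does little harm, since it attracts only a curve of initial conditions. We determine when this expectation is right for linear planar systems with a circular obstacle and a large filter gain.

*Literature Review.* Filters based on control barrier functions (CBFs) are surveyed in [3], and the equilibria created by CBF controllers are studied in [4], [5]. The expectation above is stated as a theorem in [1, Thm. 1]. Its proof is deferred to an extended version that we have not seen.

The closest argument available to us is [2, Props. 4.2 and 4.5], by the same authors. It bounds the trajectories, considers four possible positions of a limit cycle, and applies the Poincaré–Bendixson theorem. For a cycle surrounding both the origin and the obstacle, it raises the gain until a nominal arc crossing the cycle becomes a filtered trajectory. This step fails because the cycle itself moves with the gain.

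For half-plane constraints, regions of attraction are characterized in [6]. The relation between high-gain filters and projected dynamics is studied in [7].

*Statement of Contributions.* The statement of [1, Thm. 1] is false, so it cannot be proved at full strength. We establish the following instead.

*(i)* Under the hypotheses of that theorem, we give a necessary and sufficient condition for its conclusion (Theorem 1). The condition involves one trajectory of the nominal linear system. For real nominal eigenvalues, we recover the original statement with no further hypothesis (Corollary 1).

*(ii)* We give a fully actuated counterexample valid for every gain, and an under-actuated one valid for every large gain (Section V). The first is a direct computation that can be read immediately after Section II. Together they contradict [1, Prop. 2, Thm. 1, Cor. 1] and [2, Prop. 4.5].

The convergence proof has two steps. A small box at the saddle shows that the safe branch of the stable manifold comes from infinity, which excludes homoclinic loops. One unbounded connected set then excludes all periodic orbits. We need no Jacobian formula, no case analysis of cycles, and no distinction between the two kinds of actuation. No result of [1] or [2] is assumed.

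## II. Preliminaries and Problem Statement

*Notation.* We write $\operatorname{Int}(S)$, $\overline S$ and $\partial S$ for the interior, closure and boundary of a set $S$. Limit sets are $\omega$-limit sets. A limit cycle is a periodic orbit that is the limit set of a nonperiodic solution.

Besides the Jordan curve theorem, we use three classical facts about a locally Lipschitz vector field on an open subset of $\mathbb R^2$. See [9, Ch. VII] for the first two and [10, Sec. 2.7] for the third.

- **(F1)** Suppose there are finitely many equilibria and a forward orbit stays in a compact subset of the domain. Then its limit set is an equilibrium, is a periodic orbit, or contains a nonconstant orbit that tends to equilibria as $t\to\pm\infty$.
- **(F2)** A periodic orbit whose interior lies in the domain encloses an equilibrium.
- **(F3)** If the field is $C^1$ near a hyperbolic saddle $p$, the points whose solutions tend to $p$ form the global stable manifold $W_s(p)$. It consists of $p$ and two orbits, which approach $p$ from opposite sides tangentially to the stable eigenline.

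### A. The filtered system

Consider $\dot x=Ax+Bu$, where $x\in\mathbb R^2$ and $B\in\mathbb R^{2\times m}$ has full column rank, $m\in\{1,2\}$. The nominal controller is $u=-Kx$, and $\tilde A=A-BK$. The barrier function, safe set and closed obstacle are
$$h(x)=\|x-x_c\|^2-r^2,\qquad \mathcal C=\{h\ge0\},\qquad \mathcal O=\{h\le 0\}.$$

As in [1], the filter adds to the input the vector $v$ that minimizes $v^\top B^\top Bv$ subject to $\dot h\ge-\alpha_0h$. We call $\alpha_0>0$ the *gain*. Let $D=B(B^\top B)^{-1}B^\top$ be the orthogonal projection onto the range of $B$, and put
$$d(x)=D(x-x_c),\qquad \ell(x)=\nabla h(x)^\top\tilde Ax,\qquad \eta=\ell+\alpha_0h.$$
The filtered system is
$$\dot x=F(x):=\tilde Ax+\mu(x)d(x),\qquad 
\mu=\begin{cases}0,&\eta\ge0,\\ -\eta/(2\|d\|^2),&\eta<0.\end{cases}\tag{1}$$
Thus $\mu\ge0$, and along solutions
$$\dot h=\max\{\ell,-\alpha_0h\}.\tag{2}$$

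**Assumption 1** *(Safe origin):* $\|x_c\|>r>0$.

**Assumption 2** *(Feasibility):* For some extended class $\mathcal K_\infty$ function $\alpha$, every $x\in\mathcal C$ with $B^\top\nabla h(x)=0$ satisfies $\nabla h(x)^\top Ax+\alpha(h(x))>0$.

**Assumption 3** *(Nominal stability):* $\tilde A$ is Hurwitz.

From Assumption 2 we use only that $\ell>0$ at the points of $\partial\mathcal C$ where $d=0$.

A nonzero equilibrium $p$ of (1) is called *undesirable*. It has $\mu(p)>0$, so (2) gives $h(p)=0$. Hence, as observed in [1], the undesirable equilibria are the solutions of
$$h(p)=0,\qquad \tilde Ap=-\nu\, d(p)\quad\text{for some }\nu>0.\tag{3}$$
At such a point, $\ell(p)=-2\nu\|d(p)\|^2<0$ and $\mu(p)=\nu$.

Near $p$, the field $F$ is smooth and $\dot h=-\alpha_0h$, so the circle $\partial\mathcal C$ is locally invariant. One eigenvalue at $p$ is therefore $-\alpha_0$. The other is that of the motion along the circle, which does not depend on $\alpha_0$. The point $p$ is a saddle exactly when this *tangential eigenvalue* is positive.

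**Assumption 4** *(Single saddle):* There is exactly one undesirable equilibrium $p$, and it is a saddle.

### B. Problem Statement

Assumptions 1–4 are the hypotheses of [1, Thm. 1]. Its conclusion is that, for all large $\alpha_0$,
$$\lim_{t\to\infty}x(t;x_0)=\begin{cases}p,&x_0\in \mathcal C\cap W_s(p),\\ 0,&x_0\in\mathcal C\setminus W_s(p).\end{cases}\tag{4}$$
Some restriction on $x_0$ is implicit in [1], since $F$ is undefined at $x_c$. Remark 1 covers unsafe initial conditions.

**Problem 1.** Among the systems satisfying Assumptions 1–4, determine those for which (4) holds for all large $\alpha_0$.

Assumptions 1–4 are in force throughout Sections III and IV. Every lower bound on $\alpha_0$ in those sections is determined by objects that do not depend on $\alpha_0$.

## III. Large Gains and the Undesirable Equilibrium

A large gain confines the action of the filter to a thin layer around the obstacle. The boundedness argument and item (iii) below follow ideas in [2, Props. 4.2 and 4.5].

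**Lemma 1** *(Large gains):* Each of the following holds for all large $\alpha_0$.

(i) For a given $\delta>0$, we have $\eta>0$, and hence $\mu=0$, on $\{h\ge\delta\}$.

(ii) $F$ is locally Lipschitz near $\mathcal C$, and both $\mathcal C$ and $\operatorname{Int}(\mathcal C)$ are forward invariant. The origin is asymptotically stable. Solutions starting in $\mathcal C$ exist and are bounded for $t\ge0$.

(iii) Let $y(t)=e^{t\tilde A}q$ be given on $[0,T]$ or $[0,\infty)$, with $h(q)=0$ and $h(y(t))>0$ for $t>0$. Then $y$ solves (1).

*Proof.* (i) The polynomial $\ell$ has degree at most two, so $\ell/h$ is bounded on $\{h\ge\delta\}$.

(ii) By Assumption 2 and compactness, $\ell>0$ on $\{0\le h\le\delta,\ d=0\}$ for some $\delta>0$. With (i), this places $\mathcal C$ in the open set $\{d\ne0\}\cup\{\eta>0\}$, where $F$ is locally Lipschitz. By (2), $h(x(t))\ge e^{-\alpha_0t}h(x(0))$, which gives invariance. Finally, $F(x)=\tilde Ax$ near the origin and outside a compact set. A quadratic Lyapunov function for $\tilde A$ then gives stability and boundedness.

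(iii) The function $h(y(t))$ is analytic, vanishes at $0$ and is positive afterward. Its derivative $\ell(y(t))$ is therefore nonnegative on some interval $[0,t_1]$ with $t_1>0$, and $\eta\ge0$ there. On the rest of the arc $h$ has a positive lower bound, because $e^{t\tilde A}q\to0$ and $h(0)>0$. Now apply (i). ∎

Call a solution, or its orbit, *incoming* if it tends to $p$ and eventually lies in $\operatorname{Int}(\mathcal C)$. The tangent to $\partial\mathcal C$ at $p$ is the unstable eigenline. By (F3), an incoming orbit exists, and every nonconstant solution in $\mathcal C$ that tends to $p$ is incoming.

**Lemma 2** *(Limit sets):* For large $\alpha_0$, every periodic orbit in $\mathcal C$ lies in $\operatorname{Int}(\mathcal C)$. The limit set of a solution starting in $\mathcal C$ is $\{0\}$, is $\{p\}$, is a periodic orbit, or contains an entire incoming orbit.

*Proof.* A periodic orbit cannot be the circle $\partial\mathcal C$, which contains $p$. So it meets $\operatorname{Int}(\mathcal C)$, and by invariance it lies there. A limit set containing the asymptotically stable origin equals $\{0\}$. The rest is (F1). ∎

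Next we straighten the nominal flow near $p$. Let $\xi(s)$ parametrize $\partial\mathcal C$ by arclength, in either direction, with $\xi(0)=p$. Since $\ell(p)<0$, the formula
$$x=e^{-\tau\tilde A}\xi(s)$$
defines coordinates on a small box $|s|,|\tau|\le\varepsilon_0$, in which $\ell<0$ and $h$ has the sign of $\tau$. The line $s=0$ is part of the backward nominal trajectory
$$z(\tau):=e^{-\tau\tilde A}p .$$
The nominal flow preserves $s$. Hence solutions of (1) satisfy
$$\dot s=\mu\,\psi,\qquad \psi:=\nabla s^\top d.\tag{5}$$
Neither the coordinates nor $\psi=\psi(s,\tau)$ depend on $\alpha_0$.

**Lemma 3** *(Direction of the correction):* We have
$$\psi(0,0)=0,\qquad \partial_s\psi(0,0)>0,\qquad \partial_\tau\psi(0,0)=-\nu^{-1}\nabla s(p)^\top z''(0).$$

*Proof.* Since $\nabla s(z)^\top z'=0$, we can write
$$\psi(0,\tau)=\nabla s(z)^\top\big(d(z)-z'/\nu\big).$$
By (3), $z'(0)=\nu d(p)$. So the last factor vanishes at $\tau=0$, and $Dz'(0)=z'(0)$. The derivative of that factor at $0$ is thus $z'(0)-z''(0)/\nu$. This proves both equalities. By (5), the tangential eigenvalue is $\nu\,\partial_s\psi(0,0)$, and it is positive by Assumption 4. ∎

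## IV. Global Behavior of LTI Planar Systems with Safety Filters

The answer to Problem 1 is the condition
$$h\big(e^{-\tau\tilde A}p\big)>0\qquad\text{for all }\tau>0.\tag{V}$$
It says that $p$ is visible from infinity along the nominal flow. It does not involve the gain. Since $\|z(\tau)\|\to\infty$, it needs checking only on a bounded interval.

**Theorem 1** *(Global behavior):* Let Assumptions 1–4 hold. There is $\alpha^*>0$ such that, for every $\alpha_0\ge\alpha^*$:

(i) if (V) holds, then (4) holds;

(ii) if (V) fails, then (1) has a limit cycle in $\operatorname{Int}(\mathcal C)$, so (4) fails.

### A. Convergence When the Saddle Is Visible

The first result excludes periodic orbits in all positions at once.

**Proposition 1** *(Absence of periodic orbits):* For large $\alpha_0$, if some unbounded orbit $\Sigma$ of (1) tends to $0$ or $p$ as $t\to\infty$, then $\mathcal C$ contains no periodic orbit.

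*Proof.* The nominal solution starting at $x_c$ tends to $0$, so it has a last point in $\mathcal O$. By Lemma 1(iii), its remainder $\Sigma_0$ is a forward orbit of (1). The set
$$S=\Sigma\cup\mathcal O\cup\Sigma_0\cup\{0\}$$
is connected and unbounded. A periodic orbit in $\mathcal C$ misses $S$, by Lemma 2 and uniqueness of solutions. Hence $S$ lies in its exterior. The orbit then encloses no point of the obstacle and no equilibrium, contrary to (F2). ∎

Condition (V) supplies the unbounded orbit.

**Proposition 2** *(The stable manifold comes from infinity):* If (V) holds and $\alpha_0$ is large, every incoming orbit is unbounded.

*Proof.* As $\tau\to\infty$, the points $e^{-\tau\tilde A}\xi(s)$ tend to infinity uniformly in $s$. By (V) and continuity, there is $\varepsilon\in(0,\varepsilon_0)$ such that they lie in $\operatorname{Int}(\mathcal C)$ for $|s|\le\varepsilon$ and $\tau\ge\varepsilon_0$. The same holds for $0<\tau\le\varepsilon_0$ by the choice of coordinates.

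By Lemma 3, we may decrease $\varepsilon$ and then choose $\tau_0\in(0,\varepsilon_0)$ so that
$$\psi(-\varepsilon,\tau)<0<\psi(\varepsilon,\tau)\qquad\text{for }0\le\tau\le\tau_0.\tag{6}$$
The function $h$ has a positive minimum on the tube
$$\mathcal T=\{e^{-\tau\tilde A}\xi(s):|s|\le\varepsilon,\ \tau\ge\tau_0\}.$$
By Lemma 1(i), $\mu=0$ on $\mathcal T$ for large $\alpha_0$.

An incoming solution visits the box $\{|s|<\varepsilon,\ 0<\tau<\tau_0\}$. Follow it backward in time from there. Since $\ell<0$ on the closed box, (2) shows that $h$ increases at a rate bounded away from zero. The solution therefore reaches the boundary of the box, and not at $\tau=0$.

Near the sides $s=\pm\varepsilon$, (5) and (6) show that $|s|$ cannot increase in backward time, so it does not reach these sides either. It thus reaches $\tau=\tau_0$. From there it follows a nominal trajectory backward through $\mathcal T$ to infinity. ∎

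*Proof of Theorem 1(i).* An incoming orbit exists, and it is unbounded by Proposition 2. So there is no periodic orbit in $\mathcal C$, by Proposition 1. Limit sets are compact, so none contains an incoming orbit. By Lemma 2, every solution starting in $\mathcal C$ tends to $0$ or $p$. By (F3), it tends to $p$ exactly when it starts in $W_s(p)$. ∎

**Remark 1** *(Unsafe initial conditions):* Let (V) hold and let $\alpha_0$ be large. A solution that starts inside the obstacle and exists for all $t\ge0$ is bounded, and by (2) its limit set lies in $\mathcal C$. The same proof shows that it tends to $0$ or $p$.

### B. Limit Cycles When the Saddle Is Hidden

If (V) fails, the nominal arc ending at $p$ is a barrier that trajectories cannot cross from outside. The last step below is the classical topological obstruction to global convergence around an obstacle; cf. [8].

*Proof of Theorem 1(ii).* Let $T$ be the first positive zero of $h(z(\tau))$. The arc $z([0,T])$ and the chord $[p,z(T)]\subset\mathcal O$ form a Jordan curve $\Gamma$. Let $U$ be the part of $\operatorname{Int}(\mathcal C)$ exterior to $\Gamma$.

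*Step 1: near $p$, the filter pushes toward $U$.* At a point of the arc farthest from $x_c$, the vector $z-x_c$ is an exterior normal to $\Gamma$, and
$$(z-x_c)^\top z''\le-\|z'\|^2<0.$$
So $z''$ points strictly to the interior side there. The same is true along the whole arc, because
$$\det[z'(\tau),z''(\tau)]=e^{-\tau\operatorname{tr}\tilde A}\det[z'(0),z''(0)]$$
has constant sign.

For small $\varepsilon$, the box $R=\{|s|<\varepsilon,\ 0<\tau<\varepsilon\}$ meets $\Gamma$ only along $s=0$. Orient $s$ so that $U\cap R$ is the half $s>0$. Then $\nabla s(p)^\top z''(0)<0$. By Lemma 3, $\psi$ vanishes at $(0,0)$ and both of its partial derivatives are positive there. After decreasing $\varepsilon$,
$$\psi>0\quad\text{on }R\cap\{s\ge0\}.\tag{7}$$

*Step 2: $U$ is forward invariant.* By Lemma 1(iii) with $q=z(T)$, the arc $z([\varepsilon,T])$ is part of an orbit of (1) for large $\alpha_0$. A solution starting in $U$ stays in $\operatorname{Int}(\mathcal C)$, so it can leave $U$ only through $z((0,T))$. Its first contact cannot lie on $z([\varepsilon,T))$, by backward uniqueness. Nor can it lie in $R$: just before contact, $s$ would be positive and nondecreasing by (5) and (7).

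*Step 3: no incoming solution stays in $\overline U$.* Such a solution would eventually lie in $R\cap\{s\ge0\}$ and have $\mu>0$. Then $s$ would be nonnegative and strictly increasing, so it could not tend to $0$. By Lemma 2, the limit set of every solution starting in $U$ is therefore $\{0\}$ or a periodic orbit.

*Step 4: some solution starting in $U$ does not tend to $0$.* Take a large circle centered at $x_c$. It lies in $U$. It contains no periodic point, since solutions cross large level sets of the nominal Lyapunov function strictly inward.

Suppose all its points tended to $0$. The convergence would be uniform, by compactness and asymptotic stability. The flow would then deform the circle, within $\mathcal C$, into a small neighborhood of the origin. Its winding number about $x_c$ would change from one to zero, which is impossible. Hence some nonperiodic solution has a periodic orbit as its limit set. ∎

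### C. Real Nominal Eigenvalues

Condition (V) can often be verified without locating $p$. Eigenvector rays on which the filter is inactive also appear in [6], for half-plane constraints.

**Corollary 1** *(Sufficient conditions for convergence):* Let Assumptions 1–4 hold. If some nominal orbit $\{e^{t\tilde A}w:t\in\mathbb R\}$ with $w\neq0$ misses $\mathcal O$, then (V) holds, and so (4) holds for all large $\alpha_0$. This is the case whenever $\tilde A$ has real eigenvalues.

*Proof.* The function $h$ has a positive lower bound on such an orbit. By Lemma 1(i), for large $\alpha_0$ it is an unbounded orbit of (1) tending to $0$. Proposition 1 excludes periodic orbits, so Theorem 1(ii) forces (V).

If $\tilde A$ has a real eigenline, the two open rays of that line are nominal orbits. The convex set $\mathcal O$ does not contain $0$, so it misses one of them. ∎

## V. Counterexamples

Both examples use plants and obstacles from the experiments in [1, Sec. V]. Only the matrix $K$ is changed.

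### A. A Fully Actuated System

**Proposition 3** *(Failure for every gain):* Let
$$A=0,\quad B=I_2,\quad K=\begin{bmatrix}a&1\\-1&a\end{bmatrix},\quad a=\tfrac1{25},\quad x_c=(2,0)^\top,\quad r=1.$$
Then Assumptions 1–4 hold. For every $\alpha_0>0$, no solution with $\|x_0\|>3$ tends to $0$ or $p$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\lambda=-a+i$. The system is
$$\dot x=\lambda x+\mu(x)(x-2),\qquad\mu\ge0.$$
Assumptions 1–3 are immediate. Since $\mu$ is bounded on $\mathcal C$, safe solutions exist for all $t\ge0$.

Write $p=2+e^{i\theta}$. Equation (3) becomes $2\lambda e^{-i\theta}=-(\lambda+\nu)$. Taking moduli gives the single positive root $\nu=a+\sqrt{3+4a^2}$. Hence $p=2\nu/(\lambda+\nu)$ is the only undesirable equilibrium, and $|p|=\nu/|\lambda|<2$.

On the circle near $p$, the motion is $\dot\theta=1+\operatorname{Im}(2\lambda e^{-i\theta})$. The tangential eigenvalue is $-\operatorname{Re}(2\lambda e^{-i\theta})=\nu-a>0$. This verifies Assumption 4.

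Form a Jordan curve from the spiral $\{3e^{\lambda\phi}:0<\phi<2\pi\}$ and the real segment $[3e^{-2\pi a},3]$. All its points have modulus at least $3(1-2\pi a)>2.2$, and the segment lies in $\mathcal O$. With $\arg x\in(0,2\pi)$, let
$$W(x)=\log|x|+a\arg x .$$
The spiral is the level set $W=\log3$, and its exterior side is $W>\log 3$. Since $\operatorname{Re}[(1-ia)\lambda]=0$,
$$\dot W=\operatorname{Re}\Big[(1-ia)\frac{\dot x}{x}\Big]=\mu\Big(1-\operatorname{Re}\frac{2(1-ia)}{x}\Big)\ge0\qquad\text{when }|x|\ge2.2 .$$

A solution with $|x_0|>3$ starts outside the curve. It cannot reach the segment, because $h$ stays positive by (2). It cannot reach the spiral, because $\dot W\ge0$ near it. Therefore $|x(t)|>2.2$ for all $t\ge0$, whereas both equilibria have modulus less than $2$. ∎

This disproves [1, Thm. 1]. By Theorem 1, (V) must fail here, so the system has a limit cycle for every large gain. That contradicts [1, Prop. 2] and [2, Prop. 4.5].

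### B. An Under-actuated System

**Proposition 4** *(Failure with one input):* Let
$$A=\begin{bmatrix}4&2\\1&1\end{bmatrix},\quad B=\begin{bmatrix}3\\1\end{bmatrix},\quad K=\begin{bmatrix}3&-3.9\end{bmatrix},\quad x_c=(3,2)^\top,\quad r=1.$$
Then Assumptions 1–4 hold, and (1) has a limit cycle for every large $\alpha_0$.

*Proof.* Assumption 1 is clear. The matrix $\tilde A$ has trace $-0.1$ and determinant $2.9$. Its eigenvalues are $-0.05\pm i\omega$ with $\omega>1.7$, so Assumption 3 holds.

Let $w=(1,-3)^\top$, so that $w^\top B=0$ and $w^\top F(x)=w^\top Ax=x_1-x_2$. The safe points with $B^\top\nabla h=0$ are $x_c+\kappa w$ with $|\kappa|\ge1/\sqrt{10}>1/4$. At these points $\nabla h^\top Ax=2\kappa(1+4\kappa)>0$, which gives Assumption 2.

An undesirable equilibrium has $x_1=x_2$ and $h=0$, so it is $(2,2)^\top$ or $(3,3)^\top$. We have $\tilde A(1,1)^\top=2.9B$, while $d$ equals $-0.3B$ and $0.1B$ at these two points. Thus only $p=(2,2)^\top$ satisfies (3).

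Near $p$, the circle is $x=(2+O(\sigma^2),\,2+\sigma)^\top$. The equation $w^\top\dot x=x_1-x_2$ gives $\dot\sigma=\sigma/3+O(\sigma^2)$, so Assumption 4 holds.

Finally, $z(2\pi/\omega)=e^{0.1\pi/\omega}p$ and $1<e^{0.1\pi/\omega}<3/2$. This point lies on the chord from $(2,2)^\top$ to $(3,3)^\top$, inside the obstacle. Hence (V) fails and Theorem 1(ii) applies. ∎

This system also meets the conditions of [1, Prop. 3] for every $\alpha_0>0$. In the notation used there, $T_1=4+5\alpha_0$, $T_2=1+2\alpha_0T_1$ and $T_3=1$, and the required inequality reduces to $\sqrt{10}>5/2$. So [1, Cor. 1] fails as well.

With the matrix $K=[3\ \ {-2}]$ used in [1], $\tilde A$ has the double eigenvalue $-1$. Corollary 1 then gives, for large gains, the convergence reported there.
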